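\documentclass{article}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newenvironment{Proof}{\par\bgroup{\it Proof.}}{~~$\bullet$\egroup\par\medskip}
\def\eq{\!=\!}
\def\Same{\hbox{\sf same}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{On Reading the Posterior from Similarity to a Single Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a classification problem with two classes, Breuel showed that the probability $P(\Same|x,x')$ of two samples sharing a label determines the posterior $P(\omega|x)$ up to an exchange of the labels. This paper proves that theorem by a single division: similarity to one fixed point is already the posterior, after an explicit affine rescaling. The proof does not solve for the posterior point by point, construct decision regions, or reconcile signs. The paper then shows that a similarity-weighted vote recovers the labels and is eventually Bayes-optimal. Finally, an example shows that the restriction to two classes is necessary.
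\end{abstract}

\section{Introduction}

The probability $P(\Same|x,x')$, known as Bayesian similarity, was studied by Mahamud and Hebert \cite{MH} as an optimal measure for nearest neighbor classification. Breuel \cite[Theorem~1]{Breuel} proved that, with two classes, either $P(\omega|x)$ or $1-P(\omega|x)$ can be reconstructed from it.

Breuel's argument recovers magnitudes and signs separately. It first solves a quadratic equation at each $x$, which leaves one unknown sign per point. It then introduces the two decision regions and works through the cases for a pair of points, obtaining a test for whether they lie in the same region. Last, it uses this test to sort all points into regions, and combines the result with the roots of the quadratics.

Later work has approached the question in several ways. Zhang and Yan \cite{ZY} and Bao et al.\ \cite{Bao} recover a decision boundary, up to sign, from labeled pairs; a boundary does not give the values of the posterior. Cao et al.\ \cite{Cao} recover the classification risk by averaging similarities, which requires unequal class priors. Nguyen, Ibrahim and Fu \cite{NIF} recover the posterior for any number of classes, assuming that there are unambiguous samples or that the posterior vectors are sufficiently scattered. Breuel's proof is the simplest we know for the two-class theorem without further assumptions.

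This paper shows that magnitudes and signs never have to be separated. The ingredients are familiar. The product identity in Equation~\ref{product} below is the signed form of the expressions $\frac12\pm2dd'$, with $d,d'>0$, that appear in \cite{Breuel}, where they are only compared with $\frac12$. The same rank-one structure of agreement probabilities is standard in the one-coin model of crowdsourcing \cite{ZCZJ,Ma}. Dividing a column by the square root of its diagonal entry is the first step of Cholesky factorization. Our contribution is the observation that this step replaces the entire reconstruction procedure.

\section{Bayesian Similarity}

Let feature vectors $x\in\mathbb{R}^n$ and labels $\omega$ from a set of $c$ classes have joint distribution $P(x,\omega)$, with posterior $P(\omega|x)$.

\begin{Definition}
The {\em Bayesian similarity} of $x$ and $x'$ is the probability that labels drawn independently from $P(\omega|x)$ and $P(\omega|x')$ agree:
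\begin{equation}\label{def}
P(\Same|x,x')=\sum_i P(\omega\eq i|x)\,P(\omega\eq i|x').
\end{equation}
\end{Definition}

As in \cite{Breuel}, this applies to every pair of points. In particular, the two labels are drawn independently even when $x=x'$.

\section{From $P(\Same|x,x')$ to $P(\omega|x)$}

Let $\omega\in\{0,1\}$, and center both the unknown and the given function:
\[
f(x)=2P(\omega\eq0|x)-1,\qquad k(x,x')=2P(\Same|x,x')-1.
\]
Write $p,q$ for the two class probabilities at $x$, and $p',q'$ for those at $x'$. Since $k$ is the probability of agreement minus that of disagreement,
\begin{equation}\label{product}
k(x,x')=pp'+qq'-pq'-qp'=(p-q)(p'-q')=f(x)f(x').
\end{equation}
This gives Breuel's theorem in explicit form.

\begin{Theorem}\label{main}
With two classes, $P(\Same|x,x')$ determines the posterior up to an exchange of the labels. If $k(a,a)=0$ for every $a$, then $P(\omega|x)=\frac12$ everywhere. Otherwise, for any $a$ with $k(a,a)\neq0$, the function
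\begin{equation}\label{formula}
Q(x)=\frac12+\frac{k(x,a)}{2\sqrt{k(a,a)}}
\end{equation}
either equals $P(\omega\eq0|x)$ for all $x$ or equals $1-P(\omega\eq0|x)$ for all $x$.
\end{Theorem}

\begin{Proof}
By Equation~\ref{product}, $k(a,a)=f(a)^2$, so $f=0$ in the first case. In the second case,
\[
2Q(x)-1=\frac{f(a)}{|f(a)|}\,f(x),
\]
and the factor $f(a)/|f(a)|=\pm1$ does not depend on $x$.
\end{Proof}

That is the whole proof. The remaining ambiguity is unavoidable, because exchanging the labels leaves Equation~\ref{def} unchanged.

Breuel goes on to resolve the ambiguity with labeled samples, and so obtains an asymptotically Bayes-optimal classifier. Equation~\ref{product} gives such a classifier directly. Let $(x_i,\omega_i)$, $i\geq1$, be independent samples from $P(x,\omega)$, and put $y_i=1-2\omega_i$, so that $\E[y_i|x_i]=f(x_i)$. The usual similarity-weighted vote (see, for example, \cite{BBS}), taken with the centered similarity $k$, is a multiple of $f$:
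\begin{equation}\label{vote}
V_N(x)=\sum_{i=1}^N y_i\,k(x,x_i)=T_N\,f(x),
\qquad T_N=\sum_{i=1}^N y_i f(x_i).
\end{equation}
Consider the rule that decides class $0$ when $V_N(x)>0$ and class $1$ otherwise, and write $m=\E[f(x_1)^2]$.

\begin{Theorem}\label{classify}
With probability one, this rule is Bayes-optimal for all sufficiently large $N$. If $m>0$, then for such $N$ the function $Q$ of Equation~\ref{formula} is the posterior of the class that the rule assigns to $a$.
\end{Theorem}

\begin{Proof}
If $m=0$, the posterior is $\frac12$ almost everywhere and every rule is Bayes-optimal. If $m>0$, the strong law of large numbers gives $T_N/N\to m$ almost surely, so eventually $T_N>0$. Then $\sgn V_N(x)=\sgn f(x)$ for all $x$, and the rule picks a most probable class at every point. By the proof of Theorem~\ref{main}, $Q$ is the posterior of the more probable class at $a$.
\end{Proof}

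One might prefer to regard $k$, being defined by a conditional probability, as known only for almost every pair. The values $k(a,a)$ may then be unavailable, but Equation~\ref{formula} can still be used. Let $\mu$ be the distribution of $x$. By Equation~\ref{product}, $m^2=\iint k^2\,d\mu\,d\mu$, so $m$ is known, and $m=0$ means that $f=0$ almost everywhere. Suppose $m>0$. By Fubini's theorem, almost every $a$ satisfies $k(\cdot,a)=f(a)f$ almost everywhere, and therefore
\[
\frac1m\int k(x,a)^2\,d\mu(x)=f(a)^2.
\]
This quantity is positive for a set of $a$ of positive measure. Using it in place of $k(a,a)$ at such an $a$ gives the conclusion of Theorem~\ref{main} for almost every $x$.

\section{More than Two Classes}

Section~4 of \cite{Breuel} sketches, without claiming a formal proof, an extension to $c$ classes in which the posterior is recovered up to a permutation of the labels. That extension is false for every $c\geq3$, so nothing is lost by stating Theorem~\ref{main} for two classes. The obstacle is the orthogonal ambiguity known from symmetric nonnegative matrix factorization \cite{HSS}. Here is an explicit instance.

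Let $u(x)\in\mathbb{R}^c$ be the vector of posterior probabilities, so that $P(\Same|x,x')=u(x)\cdot u(x')$. With $\mathbf{1}$ denoting the vector of ones, put
\[
v(x)=\frac2c\,\mathbf{1}-u(x).
\]
The entries of $v(x)$ sum to one, and
\[
v(x)\cdot v(x')=\frac4c-\frac2c-\frac2c+u(x)\cdot u(x')=u(x)\cdot u(x').
\]
Hence, if no entry of $u$ exceeds $2/c$, then $v$ is a posterior with the same Bayesian similarity as $u$. For $c=2$, passing from $u$ to $v$ just exchanges the labels.

For $c\geq3$, divide the feature space into $c$ regions of positive probability. On region $j$, let $u$ give probability $2/c$ to class $j$ and probability $(c-2)/(c(c-1))$ to each other class. Then $v$ gives probability $0$ to class $j$ and $1/(c-1)$ to each other class. For $c=3$, the two vectors on the first region are
\[
u=\left(\tfrac23,\tfrac16,\tfrac16\right),\qquad
v=\left(0,\tfrac12,\tfrac12\right).
\]
Since $v$ has a zero entry and $u$ has none, no permutation of the labels relates them. Recovery up to permutation therefore needs additional hypotheses, such as those of \cite{NIF}.

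\section{Discussion}

The original proof is elementary, and the gain here lies in the steps that disappear. Taking a square root at every point loses a sign at every point, and the decision regions, the case analysis and the assignment procedure of \cite{Breuel} all serve to restore those signs. Fixing the second argument of $P(\Same|x,x')$ makes the problem linear, so the signs are never lost. The resulting formula uses only the values $P(\Same|\cdot,a)$, whereas the original procedure also uses the whole diagonal. Points on the decision boundary need no separate treatment.

The formula also clarifies the role of prototypes. It was noted in \cite[Section~2]{Breuel} that similarity to an unambiguous prototype equals the posterior of its class. With two classes, any point whose posterior differs from $\frac12$ will serve. Its ambiguity only shrinks the similarities toward $\frac12$ by a constant factor, and its similarity to itself reveals that factor.

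\end{document}
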